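\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{The Bray--Moore threshold for local optima of the
Sherrington--Kirkpatrick Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count, energy by energy, the local optima of a typical realization of the
Sherrington--Kirkpatrick Hamiltonian with $n$ spins and no external field.
The couplings are i.i.d.\ with mean zero and variance one. At energies between
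$-0.672\ldots n^{3/2}$ and $-0.285\ldots n^{3/2}$, the count has the same
exponential rate as its expectation in the Gaussian model. Above this range
there are no local optima, and below it the rate is strictly smaller than that
of the Gaussian expectation. The lower endpoint is the critical energy
predicted by Bray and Moore.
\end{abstract}

\section{Local optima and their energies}

Let $W$ be a symmetric $n\times n$ matrix with zero diagonal. Its entries above
the diagonal are independent copies of a fixed random variable with mean zero
and variance one. The Sherrington--Kirkpatrick Hamiltonian \cite{SK} is
\[
H(\sigma)=\sum_{1\le i<j\le n}\sigma_i\sigma_jW_{ij},\qquad \sigma\in\{-1,+1\}^n .
\]
A configuration is a \emph{local optimum} if no single spin flip lowers $H$.
For $J\subset[0,\infty)$, let
\[
\cN(J)=\#\{\sigma:\ \sigma\text{ is a local optimum and }-2n^{-3/2}H(\sigma)\in J\}.
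\]

For Gaussian couplings, Addario-Berry, Devroye, Lugosi and Oliveira
\cite{ADLO} proved that the expected number of local optima is
$e^{\alpha^*n+o(n)}$ with $\alpha^*\approx0.199$. They also showed that a fixed
configuration, conditioned on being a local optimum, has energy close to
$-v^*n^{3/2}/2$ with $v^*/2\approx0.506$. Both statements are averages over
$W$. Such averages can be misleading: the expected count is exponentially large
at some energies below the ground state. We determine the range of energies in
which the average describes a typical realization, and we do so for every
coupling distribution as above.

\subsection{Results}

Write $\varphi$ and $\Phi$ for the density and distribution function of a
standard normal variable $N$. For $a>0$, let $\lambda=\lambda(a)$ be the unique
real number such that $\lambda+N$, conditioned on being positive, has mean $a$.
Call this conditioned variable $X_a$, and put
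\[
r(a)=\frac{\varphi(\lambda)}{\Phi(\lambda)}=a-\lambda,\qquad
\kappa(a)=a\,r(a),\qquad V(a)=\operatorname{Var}X_a=1-\kappa(a),
\]
\[
D(a)=-\log\Phi(\lambda)-\frac{r(a)^2}{2},\qquad
R(v)=\log2-\frac{v^2}{4}-D(v),\qquad R(0)=-\infty .
\]
One has $D'=-r$ and $D''=\kappa/V$, so $R$ is strictly concave. It is the
exponent of the Gaussian first moment at energy $-vn^{3/2}/2$. On
$[\sqrt{2/\pi},\infty)$ it is the function $R$ of \cite{ADLO}, and its maximum
is $R(v^*)=\alpha^*$. Let $v_0$ be the smaller zero of $R$. The function $V$ is
increasing (Lemma~\ref{lem:trunc}), and we define $v_c$ by
\begin{equation}\label{eq:vc}
v_c+V(v_c)=2 .
\end{equation}
Numerically, $v_0\approx0.57140$, $v^*\approx1.012$ and $v_c\approx1.34427$,
with $\lambda(v_0)\approx-0.7823$ and $\lambda(v_c)\approx1.0882$. We write
``w.h.p.'' for ``with probability tending to one as $n\to\infty$''.

\begin{theorem}\label{thm:main}
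Suppose that the couplings are i.i.d.\ with mean zero and variance one. Let
$J\subset[0,\infty)$ be a closed interval with more than one point, possibly
unbounded.
\begin{enumerate}
\item[(i)] If $J$ meets $(v_0,v_c)$, then
\[
\frac1n\log\cN(J)\longrightarrow\max_{v\in J}R(v)\qquad\text{in probability.}
\]
\item[(ii)] If $J\subset(v_c,\infty)$, there is an $\eta>0$, depending only on
$J$, such that w.h.p.
\[
\frac1n\log\cN(J)\le\max_{v\in J}R(v)-\eta .
\]
\item[(iii)] If $J\subset[0,v_0)$, then $\cN(J)=0$ w.h.p.
\end{enumerate}
\end{theorem}

In particular, w.h.p.\ there are $e^{\alpha^*n+o(n)}$ local optima, and for
each $\eps>0$ all but an exponentially small fraction of them satisfy
$|n^{-3/2}H+v^*/2|\le\eps$. Thus the two constants of \cite{ADLO} describe
individual realizations, and they are universal. The theorem also shows that
the largest value of $n^{-3/2}H$ at a local optimum converges in probability to
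$-v_0/2\approx-0.2857$. It does not identify the exponent at energies below
$-v_c/2\approx-0.6721$.

\subsection{Metastable states, stable partitions and the spectrum}

In physics, local optima are known as metastable states. The value $0.199$ goes
back to \cite{TE,DGGO,BM80}. Bray and Moore \cite{BM80,BM81} predicted with the
replica method that the first moment is accurate down to the energy $-0.672$
and no further. Parts (i) and (ii) of Theorem~\ref{thm:main} prove this
prediction. De Chirico and Leuzzi \cite{CL} give a non-rigorous description of
the lower energies. McKenna and Wu \cite{MW} extend the rigorous first-moment
computation to many other Ising models and to energy constraints.

The closest rigorous work is that of Dandi, Gamarnik and Zdeborov\'a
\cite{DGZ}, which builds on Gamarnik and Li \cite{GL}. Assuming a third moment,
and relying on numerical solutions of a variational problem, they obtain
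configurations of prescribed energy in which all but $o(n)$ spins are stable.
They observe numerically that their second-moment argument stops working at the
Bray--Moore energy. They conjecture that the first moment gives the typical
count, and that their energy thresholds persist when every spin must be stable.
Minzer, Sah and Sawhney \cite{MSS} determine, for $\pm1$ couplings, the largest
margin by which all spins can be stable, given a numerical hypothesis that they
check by computer. Our proof does not use the numerical claims of either paper.

The lower bound in (i) is a second-moment argument, with pairs of
configurations decomposed as in \cite{GL,MSS}. The main step,
Proposition~\ref{prop:pair}, shows that orthogonal pairs dominate throughout
$(v_0,v_c)$. Its proof is analytic, apart from a short list of values of
explicit functions. We raise the resulting probability by concentration,
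following Frieze \cite{Fr}. We change the coupling distribution by Lindeberg's
method, as in \cite{Ch,DGZ}. To pass from approximate to exact optima we use
the energy barrier around a nearly stable configuration, an observation that
Sellke \cite{Se} used to prove slow mixing.

Part (ii) explains equation \eqref{eq:vc}. When $v+V(v)>2$, conditioning on a
local optimum at level $v$ pushes an eigenvalue of $-W/\sqrt n$ out of the
interval $[-2,2]$. This is an outlier transition of the type found in
\cite{BBP}; see \cite{FK} for similar effects in other annealed averages.

\section{Upper bounds in the Gaussian model}

For a symmetric matrix $G$, set
\[
z_i(\sigma)=\sigma_i(G\sigma)_i,\qquad
\bar z(\sigma)=\frac1n\sum_iz_i(\sigma)=\frac{\sigma^TG\sigma}{n}.
\]
When $G=-W/\sqrt n$, we have $\bar z=-2n^{-3/2}H$, and $\sigma$ is a local
optimum exactly when all $z_i(\sigma)\ge0$. We shall work with the relaxed
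count
\begin{equation}\label{eq:M}
\cM(v,h,\delta)=\#\Big\{\sigma:\ \frac1n\sum_i(h-z_i(\sigma))_+
+|\bar z(\sigma)-v|\le\delta\Big\}.
\end{equation}

In this section and the next, $G$ is a GOE matrix: its entries on and above the
diagonal are independent centered Gaussians, with variance $2/n$ on the
diagonal and $1/n$ elsewhere. For fixed $\sigma$, the vector $z$ then has
covariance $\mathrm{Id}+\one\one^T/n$, so its density is
\begin{equation}\label{eq:density}
2^{-1/2}e^{n\bar z^2/4}\prod_i\varphi(z_i).
\end{equation}
This is the GOE version of the integral formula in \cite{ADLO}. Below, $L$
denotes positive constants that do not depend on $n$.

\begin{proposition}\label{prop:upper}
Let $v\ge0$. For every $\alpha>R(v)$ there is a $\delta>0$ such that
$\cM(v,0,\delta)\le e^{\alpha n}$ w.h.p. If $v>v_c$, the same conclusion holds
for some $\alpha<R(v)$.
\end{proposition}

\begin{proof}
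Fix $\sigma$, and let $\cE$ be the event that it is counted by
$\cM(v,0,\delta)$. If $t\in\R$, $K\ge0$ and $\psi$ is bounded above, then
\eqref{eq:density} gives
\begin{equation}\label{eq:chernoff}
\EXP\big[\one_{\cE}\,e^{\sum_i\psi(z_i)}\big]\le
e^{n(v+\delta)^2/4+n(K+|t|)\delta}
\big(\EXP e^{t(N-v)-K(-N)_++\psi(N)}\big)^n .
\end{equation}
For $v>0$ and $t=\lambda(v)$, the last expectation tends to
$e^{-v^2/2-D(v)}\EXP e^{\psi(X_v)}$ as $K\to\infty$. Taking $\psi=0$, then $K$
large and $\delta$ small, we get $2^n\PROB(\cE)\le e^{\alpha'n}$ for any given
$\alpha'>R(v)$. For $v=0$ and $\psi=0$ the limit is $e^{t^2/2}\Phi(t)$, which
tends to zero as $t\to-\infty$. Markov's inequality proves the first claim.

Now let $v>v_c$ and $V=V(v)$, so that $v+V>2$. The function
$g(x)=(x-\sqrt{x^2-4})/2$ satisfies $g(2)=1$. Hence we can fix $x>2$ and a
small $\eta>0$ such that
\begin{equation}\label{eq:outlier}
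v-\eta+(V-\eta)(g(x)-3\eta)>x .
\end{equation}
Let $\Omega$ be the event that $\lambda_{\max}(G)\le1+x/2$ and
$n^{-1}\operatorname{tr}(x-G)^{-1}\ge g(x)-\eta$. It holds w.h.p., by the
semicircle law and the convergence of $\lambda_{\max}(G)$ to $2$ \cite{AGZ}.
It suffices to show that $2^n\PROB(\cE\cap\Omega)$ has exponent strictly less
than $R(v)$ for small $\delta$.

Let $\cE_1$ be the part of $\cE$ on which $n^{-1}\sum_i(z_i-v)^2\le V-\eta/2$.
Take $\psi(y)=\theta(V-\eta/2-(y-v)^2)$ in \eqref{eq:chernoff}. For small
$\theta>0$ we have $\EXP e^{\psi(X_v)}<1$. This gives the required bound for
$2^n\PROB(\cE_1)$.

For the rest of $\cE$, write $G$ in a fixed orthonormal basis beginning with
$\sigma/\sqrt n$:
\[
G=\begin{pmatrix}\bar z&b^T\\ b&G'\end{pmatrix},\qquad
|b|^2=\frac1n\sum_i(z_i-\bar z)^2 .
\]
The pair $(\bar z,b)$ determines $z$. The matrix $G'$ is independent of this
pair, and its law is orthogonally invariant. On $\cE\setminus\cE_1$, for small
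$\delta$, we have $\bar z\ge v-\eta$ and $|b|^2\ge V-\eta$. On $\Omega$,
eigenvalue interlacing shows that $(x-G')^{-1}$ has norm at most $2/(x-2)$ and,
for large $n$, normalized trace at least $g(x)-2\eta$. Moreover $x-G$ is
positive definite on $\Omega$, so its Schur complement is positive. By
\eqref{eq:outlier}, on $(\cE\setminus\cE_1)\cap\Omega$ we therefore have
\[
b^T(x-G')^{-1}b<x-\bar z<|b|^2(g(x)-3\eta).
\]
Condition on $z$ and on a spectrum of $G'$ with the two properties just stated.
In an eigenbasis of $G'$, the vector $b/|b|$ is uniform on the sphere. By
concentration on the sphere, the last display has conditional probability at
most $2e^{-n/L}$, where $L$ depends only on $x$ and $\eta$. Thus
$\PROB((\cE\setminus\cE_1)\cap\Omega)\le2e^{-n/L}\PROB(\cE)$. The bound on
$\PROB(\cE)$ from the first paragraph finishes the proof.
\end{proof}

\section{Pairs of local optima}

For $|\rho|<1$, let $(\xi_1,\xi_2)$ be standard normal variables with
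correlation $\rho$, and let $P_\rho(t)=\PROB\{\xi_1,\xi_2\ge-t\}$. For $a>0$
define
\begin{equation}\label{eq:Drho}
D_\rho(a)=-\min_{\omega\in\R}\log\EXP\big[e^{-\omega(\xi_1+\xi_2)}
\one_{\{\xi_1,\xi_2\ge-a\}}\big]
=\max_{t\in\R}\Big\{-\log P_\rho(t)-\frac{(a-t)^2}{1+\rho}\Big\}.
\end{equation}
The two forms are related by $t=a-(1+\rho)\omega$. The function of $\omega$ is
convex, tends to infinity at both ends, and has negative derivative at zero. So
its minimizer is positive. Note that $D_0=2D$, with minimizer $\omega=r(a)$.

For $0\le q<1$, put $p_\pm=(1\pm q)/2$ and $I(q)=\sum_\pm p_\pm\log(2p_\pm)$.
The exponents for one and for two configurations with margin $h$ will be
\begin{align*}
R_h(v)&=\log2-\frac{(v+h)^2}4-D(v),\\
\Psi_h(q,a_+,a_-)&=2\log2-I(q)
-\sum_\pm\Big[\frac{(a_\pm+h)^2}{4}+p_\pm D_{\pm q}(a_\pm)\Big].
\end{align*}

\begin{proposition}\label{prop:pair}
For each compact set $K\subset(v_0,v_c)$ there is an $h_0>0$ with the following
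property. If $0\le h\le h_0$, $0\le q<1$, $a_\pm>0$ and
$v=p_+a_++p_-a_-\in K$, then
\[
\Psi_h(q,a_+,a_-)\le2R_h(v).
\]
\end{proposition}

The proof is in Section~\ref{sec:aux}. Here we derive the lower bound that we
need from it.

\begin{proposition}\label{prop:lower}
Let $v\in(v_0,v_c)$. For all sufficiently small $h>0$, all $\alpha<R_h(v)$ and
all $\delta>0$,
\[
\PROB\{\cM(v+h,h,\delta)\ge e^{\alpha n}\}\ge e^{-o(n)} .
\]
\end{proposition}

\begin{proof}
Take $h$ so small that $R_h(v)>0$ and $h\le h_0$, where $h_0$ corresponds to a
compact neighborhood of $v$. Let $Y$ count the configurations with
$\min_iz_i\ge h$ and $|\bar z-v-h|\le n^{-1/4}$. On this set of vectors $z$,
the density \eqref{eq:density} is $e^{n(R_h(v)-\log2)+o(n)}$ times the density
of $n$ independent copies of $h+X_v$. Chebyshev's inequality therefore gives
$\EXP Y=e^{nR_h(v)+o(n)}$. By the Paley--Zygmund inequality, it is enough to
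prove that $\EXP Y^2\le e^{2nR_h(v)+o(n)}$.

We first record a consequence of \eqref{eq:Drho}. Take $m$ independent copies
of $(\xi_1,\xi_2)$ and center them by subtracting their sample mean. Uniformly
for $\rho$ bounded away from $\pm1$,
\begin{equation}\label{eq:centered}
\PROB\{\text{all $2m$ centered coordinates are}\ge-a+m^{-1/2}\}
\le Le^{-mD_\rho(a)} .
\end{equation}
Indeed, the sample mean is independent of the centered sample, and it lies in
$[-m^{-1/2},0]^2$ with probability at least $1/L$. When both events occur, the
original coordinates are all at least $-a$ and have nonpositive sum. Markov's
inequality with the minimizing $\omega>0$ gives \eqref{eq:centered}.

Consider two configurations $\sigma,\tau$ with overlap
$q=\langle\sigma,\tau\rangle/n$. By the symmetry $\tau\mapsto-\tau$ we may
assume $q\ge0$. Pairs with $p_-\le\gamma$ contribute at most
$(e/\gamma)^{\gamma n}\EXP Y$ to $\EXP Y^2$. Since $R_h(v)>0$, this is at most
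$(\EXP Y)^2$ for a small fixed $\gamma>0$ and large $n$. Assume from now on
that $p_->\gamma$.

Let $S_\pm=\{i:\sigma_i\tau_i=\pm1\}$, so that $|S_\pm|=np_\pm$. For
$i\in S_\pm$ put
\[
A_i=\sum_{j\in S_\pm}\sigma_i\sigma_jG_{ij},\qquad
B_i=\sum_{j\in S_\mp}\sigma_i\sigma_jG_{ij}.
\]
Then $z_i(\sigma)=A_i+B_i$ and $z_i(\tau)=A_i-B_i$. For $i,j\in S_\pm$ we have
$\EXP A_iA_j=p_\pm\delta_{ij}+1/n$ and $\EXP B_iB_j=p_\mp\delta_{ij}$. For
$i,j$ in different blocks, $\EXP B_iB_j=1/n$. All other covariances vanish.

It follows that the pairs $(z_i(\sigma),z_i(\tau))$, centered within each
block, form two independent centered samples with correlations $\pm q$. These
samples are independent of the block averages $\bar A_\pm,\bar B_\pm$. Also,
$\bar A_+$ and $\bar A_-$ are independent centered normals of variance $2/n$,
and $p_\pm\bar B_\pm=(\bar z(\sigma)-\bar z(\tau))/4$. If $Y$ counts both
configurations, then
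\[
\bar A_\pm\ge h,\qquad |p_+\bar A_++p_-\bar A_--v-h|\le n^{-1/4},\qquad
|\bar B_\pm|\le Ln^{-1/4}.
\]

Condition on such averages, and fix $v'>v$ close to $v$. Set
$h'=p_+\bar A_++p_-\bar A_--v'$ and $a_\pm=\bar A_\pm-h'$. Then
$p_+a_++p_-a_-=v'$ and $h-h'\to v'-v>0$. So, for large $n$, we have
$0\le h'\le h$ and
\[
a_\pm-(np_\pm)^{-1/2}\ge\bar A_\pm-h+|\bar B_\pm| .
\]
By \eqref{eq:centered}, the conditional probability that both configurations
are counted is at most $L\exp(-n\sum_\pm p_\pm D_{\pm q}(a_\pm))$.

There are at most $e^{n(2\log2-I(q))}$ pairs with overlap $q$. The vector
$(\bar A_+,\bar A_-)$ is restricted to a bounded set, and its density is
$\frac{n}{4\pi}\exp(-n\sum_\pm(a_\pm+h')^2/4)$. The three exponents add up to
$\Psi_{h'}(q,a_+,a_-)$, which is at most $2R_{h'}(v')$ by
Proposition~\ref{prop:pair}. Integrate, sum over the at most $n$ values of $q$,
and let $n\to\infty$ and then $v'\downarrow v$.
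\end{proof}

\section{General couplings and exact optima}

Let $W^g$ be the coupling matrix with standard normal entries. Consider
$F=\log\sum_se^{U_s}$, where the sum is finite and the smooth functions $U_s$
of the couplings satisfy
\begin{equation}\label{eq:smooth}
|\partial^kU_s/\partial W_{ij}^k|\le Ln^{-k/2}\qquad(k=1,2,3).
\end{equation}
Then $F$ satisfies the same bounds, with another constant. We claim that
\begin{equation}\label{eq:lindeberg}
\frac{F(W)-\EXP F(W^g)}{n}\to0\ \text{in probability},\qquad
\PROB\{|F(W^g)-\EXP F(W^g)|>\eps n\}\le2e^{-\eps^2n/L}.
\end{equation}
The second statement is Gaussian concentration, since $|\nabla F|^2\le Ln$. For
the first, the Efron--Stein inequality gives $\operatorname{Var}F(W)\le Ln$
(see \cite{BLM} for both inequalities). Now replace the couplings by Gaussians
one at a time. By Taylor's formula, each replacement changes $\EXP F$ by at
most
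\[
\frac Ln\,\EXP\min\{W_{12}^2,\ n^{-1/2}|W_{12}|^3\}+Ln^{-3/2}=o(1/n).
\]
There are fewer than $n^2$ replacements, so the claim follows.

\begin{lemma}\label{lem:transfer}
Fix $v,h\ge0$, $\alpha\in\R$, $\delta>0$ and $0<\eps<1$.
\begin{enumerate}
\item[(a)] If $\cM(v,h,4\delta)\le e^{\alpha n}$ w.h.p.\ for the GOE, then
$\cM(v,h,\delta)\le e^{(\alpha+\eps)n}$ w.h.p.\ for $G=-W/\sqrt n$.
\item[(b)] If $\cM(v,h,\delta)\ge e^{\alpha n}$ with probability at least
$e^{-o(n)}$ for the GOE, then $\cM(v,h,4\delta)\ge e^{(\alpha-\eps)n}$ w.h.p.\
for $G=-W/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Deleting the diagonal of a GOE matrix leaves a copy of $-W^g/\sqrt n$. The
deletion changes the expression in \eqref{eq:M} by at most $2\max_i|G_{ii}|$,
which exceeds $\delta$ only with exponentially small probability.

In that expression, replace $(\cdot)_+$ and $|\cdot|$ by smooth functions with
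bounded derivatives, each within $\delta/4$ of the original. Call the result
$T_\sigma$. Its $k$th derivative in $W_{ij}$ is $O(n^{-1-k/2})$. Given
$\delta'>0$, choose a smooth $\chi\ge0$ that vanishes up to $\delta'+\delta/2$
and equals $2+|\alpha|$ from $\delta'+3\delta/2$ on. The functions
$U_\sigma=-n\chi(T_\sigma)$ satisfy \eqref{eq:smooth}, and
\[
\cM(v,h,\delta')\le e^F\le\cM(v,h,\delta'+2\delta)+e^{(\alpha-1)n}.
\]
For (a), take $\delta'=\delta$. The hypothesis and Gaussian concentration give
$\EXP F(W^g)\le\alpha n+o(n)$. For (b), take $\delta'=2\delta$, and obtain
$\EXP F(W^g)\ge\alpha n-o(n)$ in the same way. In both cases the first part of
\eqref{eq:lindeberg} gives the conclusion.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $G=-W/\sqrt n$. Then $\max_\sigma\bar z(\sigma)\le4$ w.h.p. Moreover, given
$v,h>0$, for every sufficiently small $\gamma>0$ we have w.h.p.
\[
\cN([v-3h\gamma,v+3h\gamma])\ge(e/\gamma)^{-\gamma n}\,\cM(v,h,h\gamma/3).
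\]
\end{lemma}

\begin{proof}
For $0<\gamma\le1$, there are at most $(2e/\gamma)^{\gamma n}$ vectors
$y\in\{0,\pm1\}^n$ with $|y|^2\le\gamma n$. For Gaussian couplings, each
$y^TGy$ has variance at most $2\gamma^2n$. The expected maximum of $|y^TGy|$ is
thus at most $(2+o(1))\gamma^{3/2}\sqrt{\log(2e/\gamma)}\,n$. Apply
\eqref{eq:lindeberg} to the functions $\pm Ky^TGy$, with $K$ a large constant.
Since $F/K$ is within $n\log6/K$ of the maximum, for general couplings we have
w.h.p.
\[
\max_y|y^TGy|\le\theta(\gamma)n,\qquad
\theta(\gamma)=3\gamma^{3/2}\sqrt{\log(2e/\gamma)} .
\]
The first claim follows from $\theta(1)<4$.

Take $\gamma$ small enough that $\theta(\gamma)\le h\gamma/3$, and let $\sigma$
be counted by $\cM(v,h,h\gamma/3)$. Let $\tau$ be obtained by flipping a set
$S$ of at most $\gamma n$ spins. With $y_i=\sigma_i\one_{\{i\in S\}}$,
\[
\bar z(\tau)-\bar z(\sigma)=-\frac4n\sum_{i\in S}z_i(\sigma)+\frac4n\,y^TGy
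\le-\frac{4h|S|}{n}+\frac{8h\gamma}{3}.
\]
For large $n$ this is negative when $|S|=\lfloor\gamma n\rfloor$. Hence any
maximizer $\tau$ of $\bar z$ on the Hamming ball of radius
$\lfloor\gamma n\rfloor$ about $\sigma$ lies strictly inside the ball. It is
therefore a local optimum, and it satisfies $|\bar z(\tau)-v|\le3h\gamma$. Each
$\tau$ arises from at most $(e/\gamma)^{\gamma n}$ configurations $\sigma$.
\end{proof}

\section{Proof of the main theorem}

We begin with the upper bounds. Let $v\ge0$ and $\alpha>R(v)$. By
Proposition~\ref{prop:upper} and Lemma~\ref{lem:transfer}(a), the point $v$ has
a neighborhood $U$ with $\cN(U)\le e^{\alpha n}$ w.h.p. If $v>v_c$, this also
holds for some $\alpha<R(v)$. Neither $U$ nor this $\alpha$ depends on the
coupling distribution. By Lemma~\ref{lem:repair} we may replace $J$ by
$J\cap[0,4]$, which is covered by finitely many such neighborhoods. This proves
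(ii) and the upper bound in (i). It also proves (iii), because $R<0$ on
$[0,v_0)$ and $\cN(J)$ is an integer.

For the lower bound in (i), let $\eps>0$. Since $R$ is concave and
$v^*\in(v_0,v_c)$, there is an interior point $v$ of $J$ with $v\in(v_0,v_c)$
and $R(v)>\max_JR-\eps$. Choose $h>0$ so small that
Proposition~\ref{prop:lower} applies, $R_h(v)>R(v)-\eps$, and $v+h$ is interior
to $J$. By Lemma~\ref{lem:transfer}(b), for every $\gamma>0$ we have w.h.p.
\[
\cM(v+h,h,h\gamma/3)\ge e^{(R(v)-2\eps)n}.
\]
For small $\gamma$, Lemma~\ref{lem:repair} now gives
$\cN(J)\ge e^{(R(v)-3\eps)n}$ w.h.p. As $\eps$ is arbitrary, the theorem
follows. \qed

\section{Auxiliary results}\label{sec:aux}

This section proves Proposition~\ref{prop:pair}. We write the constraint
$p_+a_++p_-a_-=v$ as
\[
a_+=v+(1-q)d,\qquad a_-=v-(1+q)d .
\]
Then $\Delta_h:=\Psi_h-2R_h(v)$ is given by
\begin{equation}\label{eq:Delta}
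\Delta_h=-I(q)+(v+h)qd-\frac{1+q^2}{2}d^2+2D(v)-\sum_\pm p_\pm D_{\pm q}(a_\pm).
\end{equation}
We must show that $\Delta_h\le0$. We treat $q\le1/2$ and $q\ge1/2$ separately.

\subsection{Small overlaps}

Let $m(a)=\EXP(X_a-a)^3$. The following facts are proved in the appendix.

\begin{lemma}\label{lem:trunc}
For all $a>0$:
\begin{enumerate}
\item[(a)] $0<V'<2/3$ and $V<a^2$;
\item[(b)] $D''''\ge0$, and $D''''\ge1.8$ if $V\le0.656$;
\item[(c)] $0<m\le1/3$ and $(m^2/6)'\le0.031$;
\item[(d)] $(\kappa^2)''\le1.1$.
\end{enumerate}
\end{lemma}

We also use the values
\[
\kappa_c:=\kappa(v_c)=v_c-1\approx0.34427,\qquad V_c:=V(v_c)\approx0.65573,
\]
together with $D'''(v_c)\approx-1.0457$ and $\kappa(v_0)\approx0.7735$.

Let $\mathrm{He}_k$ be the monic Hermite polynomials for the weight $\varphi$,
and set
\[
c_k(a)=\frac{(\EXP\,\mathrm{He}_k(X_a-a))^2}{k!},\qquad
b_k=\frac{(\EXP|N|^k)^2}{k!}.
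\]
Thus $c_1=0$, $c_2=\kappa^2/2$ and $c_3=m^2/6$.

\begin{lemma}\label{lem:mehler}
For $a>0$ and $|\rho|<1$,
\[
D_\rho(a)\ge2D(a)-\sum_{k\ge2}\rho^kc_k(a).
\]
For $k\ge4$, we have $c_k(a)\le b_k\max\{\kappa(a),\kappa_c\}^2$.
\end{lemma}

\begin{proof}
The density of $X_a-a$ with respect to the standard normal law is
$f(y)=e^{D(a)-ry}\one_{\{y\ge-a\}}$. Mehler's formula gives
$\EXP f(\xi_1)f(\xi_2)=1+\sum_{k\ge2}\rho^kc_k$. The first claim follows by
taking $\omega=r$ in \eqref{eq:Drho} and using $\log(1+x)\le x$.

The Lebesgue density of $X_a$ is $re^{-ry}\varphi(y-a)/\varphi(a)$ for $y\ge0$.
Also $\mathrm{He}_k(y)\varphi(y)=\varphi(0)\EXP[(-iN)^ke^{iNy}]$. Integrating
first in $y$, we get
\[
|\EXP\,\mathrm{He}_k(X_a-a)|\le
e^{a^2/2}\,\EXP\Big[|N|^k\frac{r}{\sqrt{r^2+N^2}}\Big].
\]
The fraction is a concave increasing function of $1/|N|$. For $k\ge4$,
\[
\frac{\EXP|N|^{k-1}}{\EXP|N|^k}\le\frac{\EXP|N|^3}{\EXP N^4}<\frac1{\sqrt{3.5}} .
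\]
Jensen's inequality for the law weighted by $|N|^k$ gives, with $x=a^2$,
\[
\frac{c_k}{b_k}\le\frac{r^2e^{x}}{r^2+3.5}=\kappa^2\frac{e^x}{\kappa^2+3.5x}.
\]
If $x\le1/2$, then $e^x\le1+1.5x\le\kappa^2+3.5x$, because
$\kappa^2\ge1-2V\ge1-2x$. If $1/2\le x\le1.81$, then $e^x\le3.5x$ by convexity.
This covers $a\le v_c$. Finally, $r^2e^{a^2}$ is decreasing, since
$(\log r)'=-a/V$. So for $a\ge v_c$ we have
$c_k/b_k\le r(v_c)^2e^{v_c^2}/3.5\le\kappa_c^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair} for $q\le1/2$]
The case $q=0$ follows from the convexity of $D$, so let $q>0$. Write
$\kappa=\kappa(v)\in[\kappa_c,0.78]$. By Lemma~\ref{lem:trunc}(a) and
compactness, we can choose $h_0$ such that, for $v\in K$ and $h\le h_0$,
\begin{equation}\label{eq:vh}
v+h\le v_c-\tfrac32(\kappa-\kappa_c).
\end{equation}
The even and odd parts of $\sum_{k\ge4}b_kq^k$ are
\[
t_e(q)=\frac1{\sqrt{1-q^2}}-1-\frac{q^2}2,\qquad
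t_o(q)=\frac2\pi\Big(\frac{\arcsin q}{\sqrt{1-q^2}}-q-\frac{2q^3}3\Big).
\]
Their ratios to $q^4$ are increasing, so evaluation at $q=1/2$ gives
\[
t_e\le0.476q^4,\qquad t_e+p_+t_o\le0.638q^4,\qquad t_e+t_o\le0.692q^4 .
\]
We shall use $I(q)\ge q^2/2+q^4/12+q^6/30$, as well as
\[
\sum_\pm p_\pm(a_\pm-v)^2=(1-q^2)d^2,\qquad
\sum_\pm p_\pm(a_\pm-v)^3=-2q(1-q^2)d^3 .
\]
In particular, Lemma~\ref{lem:trunc}(d) gives
\begin{equation}\label{eq:c2}
\sum_\pm p_\pm c_2(a_\pm)\le\frac{\kappa^2}2+0.275(1-q^2)d^2 .
\end{equation}

Suppose first that $d<0$. Insert Lemma~\ref{lem:mehler} into \eqref{eq:Delta},
and use \eqref{eq:c2}, the convexity of $D$, and the bounds $c_3\le1/54$ and
$c_k\le b_k$ for $k\ge4$. This gives
\[
\Delta_h\le q^2\Big(-\frac12+\frac{0.78^2}{2}+\frac1{108}+0.173\Big)
-d^2\Big(\frac12-0.275q^2\Big)<0 .
\]

Now let $d=qw$ with $w\ge0$, so that $a_-\le v\le a_+$. By
Lemma~\ref{lem:trunc}(b), $D'''(v)\le D'''(v_c)<-1.04$. Taylor's formula and
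the inequality $(1-q)(1+q)^4\ge1+3q$ yield
\[
2\sum_\pm p_\pm D(a_\pm)-2D(v)\ge
(1-q^2)\Big(\frac{\kappa}{1-\kappa}q^2w^2+0.69q^4w^3\Big)+0.075(1+3q)q^4w^4 .
\]
The two cubic terms nearly cancel. By Lemma~\ref{lem:trunc}(c),
\[
p_+c_3(a_+)-p_-c_3(a_-)=qc_3(a_+)+p_-\big(c_3(a_+)-c_3(a_-)\big)
\le q\Big(\frac1{54}+0.031(1-q)w\Big).
\]
For $k\ge4$ we discard the odd terms at $a_-$, which are nonpositive. By
Lemma~\ref{lem:trunc}(a) and (d),
$\kappa(a_-)^2\le\kappa^2+\frac43\kappa(1+q)d+0.55(1+q)^2d^2$. Since
$q(1-q^2)\le3/8$, the terms with $k\ge4$ contribute at most
\[
p_+(t_e+t_o)\kappa^2+p_-t_e\,\kappa(a_-)^2
\le q^4(0.638\kappa^2+0.12\kappa w+0.037w^2).
\]
Adding these estimates, we find
\begin{equation}\label{eq:small}
\frac{\Delta_h}{q^2}\le-\frac{1-\kappa^2}{2}+(v+h)w
-\Big(\frac{1+q^2}{2}+(1-q^2)\frac{\kappa}{1-\kappa}\Big)w^2+q^2Q,
\end{equation}
where
\begin{align*}
Q={}&-\frac1{12}-\frac{q^2}{30}+\frac1{54}+0.638\kappa^2
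+\big(0.031(1-q)+0.12\kappa\big)w+0.037w^2\\
&+(1-q^2)(0.275w^2-0.69w^3)-0.075(1+3q)w^4 .
\end{align*}
In \eqref{eq:small}, replace $v+h$ by its bound \eqref{eq:vh}, and replace
$\kappa/(1-\kappa)$ by its tangent line at $\kappa_c$. Neither change decreases
the right side, and the result is convex in $\kappa$. It remains to check
$\kappa=0.78$ and $\kappa=\kappa_c$.

At $\kappa=0.78$, the first replacement is less than $0.691$ and the second
exceeds $1.538$. The bound is then at most $-0.114+0.723w-1.57w^2$, which is
negative for all $w$.

At $\kappa=\kappa_c$ we use $v_c=1+\kappa_c$, which is equation \eqref{eq:vc}.
It turns the terms free of $q$ into a square, and the bound is at most
\[
-\frac{1+\kappa_c}{2V_c}(w-V_c)^2+q^2\tilde Q(w),\qquad \tilde Q=Q+0.026w^2 .
\]
Here $(1+\kappa_c)/(2V_c)>1.02$, and $\tilde Q''\le0.68$ for $w\ge0$.
Substitution gives
\[
\tilde Q(V_c)\le-0.004-0.06q+0.043q^2,\qquad
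\tilde Q'(V_c)\approx-0.4591-0.2848q+0.5294q^2 ,
\]
so $|\tilde Q'(V_c)|\le0.5$ for $q\le1/2$. The bound is therefore at most
\[
-0.935(w-V_c)^2+0.5q^2|w-V_c|+q^2\tilde Q(V_c)
\le q^2(-0.004-0.06q+0.11q^2)<0 .\qedhere
\]
\end{proof}

\subsection{Large overlaps}

Let $S_q(v)$ be the supremum of $\Psi_0(q,a_+,a_-)$ over $a_\pm>0$ with
$p_+a_++p_-a_-=v$. A scaling argument reduces the problem to three values
of~$v$.

\begin{lemma}\label{lem:scaling}
The functions $S_q(\sqrt x)-\log x$ and $E(x)=2R(\sqrt x)-\log x$ are convex on
$(0,\infty)$.
\end{lemma}

\begin{proof}
By the Gibbs variational principle, $D_\rho(a)$ is the least relative entropy,
with respect to the law of $(\xi_1,\xi_2)$, of a centered law on
$[-a,\infty)^2$. The minimum is attained by the optimal tilt in
\eqref{eq:Drho}. Write a competing law as that of $a\zeta$, where $\zeta$ is
centered and takes values in $[-1,\infty)^2$. For fixed $\zeta$, the relative
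entropy is $-2\log a$ plus an affine function of $a^2$. Hence
$D_\rho(a)+2\log a$ is concave in $a^2$. The case $\rho=0$ gives the claim for
$E$. For $S_q$, substitute $a_\pm=\sqrt x\,\alpha_\pm$ with
$\sum_\pm p_\pm\alpha_\pm=1$. This writes $S_q(\sqrt x)-\log x$ as a supremum
of convex functions.
\end{proof}

\begin{lemma}\label{lem:three}
For $1/2\le q<1$ we have $S_q(v_0)\le0$, $S_q(0.9)\le0.33$ and
$S_q(v_c)\le0.247$.
\end{lemma}

\begin{proof}
Put $u=c^2=p_-/p_+$, with $0<c\le1/\sqrt3$. Owen's formula \cite{Ow}, valid for
every $q\in(-1,1)$, reads
\begin{equation}\label{eq:owen}
P_q(t)=\Phi(t)-\frac1\pi\int_0^c\frac{e^{-t^2(1+y^2)/2}}{1+y^2}\,dy .
\end{equation}

\emph{Step 1: the negatively correlated block.}
A pair with correlation $-q$ can be written as $\sqrt{p_-}N\pm\sqrt{p_+}N'$,
where $N'$ is an independent copy of $N$. Therefore
$P_{-q}(s\sqrt{p_-})=c\,\Pi(s,u)$, where
\[
\Pi(s,u)=\sqrt{2/\pi}\ \EXP\Big[(s+N)_+\int_0^1e^{-u(s+N)^2y^2/2}\,dy\Big].
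\]
This function is log-convex in $u$. So, for fixed $\beta>0$, the function
\[
k(u)=\sup_s\{\log\Pi(s,u)-\beta s\}-\beta^2/2
\]
is convex. Suppose that $k(0)\le k_0$ and $k(1/3)\le k_1$. Choosing
$t=a-\beta\sqrt{p_-}$ in \eqref{eq:Drho}, we get
\begin{equation}\label{eq:minus}
-p_-D_{-q}(a)\le p_-\big(\log c+k_0+3u(k_1-k_0)\big)+\beta a\sqrt{p_-}.
\end{equation}
We use the following parameters, where $T$ is the bound to be proved.
\[
\begin{array}{c|c|c|c|cc|cc}
v&T&t&\beta&s_0&k_0&s_1&k_1\\ \hline
v_0&0&\lambda(v_0)&1.2&0.1&-1.862&0&-1.962\\
0.9&0.33&0.2&0.9&0.7&-1.431&0.5&-1.570\\
v_c&0.247&1.2&0.6&1.54&-0.880&1.2&-1.092
\end{array}
\]
To check $k_0$ and $k_1$, note that
$\Pi(s,0)=\sqrt{2/\pi}\,(s\Phi(s)+\varphi(s))$ and
$\Pi(s,1/3)=\sqrt3P_{-1/2}(s/2)$. Both are log-concave in $s$ by Pr\'ekopa's
theorem. For $u=0$ and $u=1/3$, the derivative of $\log\Pi(s,u)-\beta s$
changes sign within $0.05$ of $s_0$ and $s_1$, respectively. The tangent lines
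at these points give the listed bounds.

\emph{Step 2: a function of one variable.}
Let $a=a_-$, so that $a_+=v+u(v-a)$, and let $b=v-2t$. Combine \eqref{eq:minus}
with the bound $-p_+D_q(a_+)\le p_+\log P_q(t)+(a_+-t)^2/2$ from
\eqref{eq:Drho}. This gives $(1+u)(\Psi_0-T)\le f_a(c)$, where
\begin{align*}
f_a(c)&=(1+u)\Big[\log2-T-\frac{t^2}2+\log(1+u)+Y_a\Big]+\log P_q(t)\\
&\qquad-u\log c+k_0u+3(k_1-k_0)u^2,\\
Y_a&=\frac{(b+u(v-a))^2-a^2}{4}+\beta a\sqrt{p_-}.
\end{align*}
Set $A=b+uv$ and $B=\beta\sqrt{p_-}-Au/2$. The maximum of $Y_a$ over $a\in\R$
is $A^2/4+B^2/(1-u^2)$, attained at $a=2B/(1-u^2)$. Let $f=\max_af_a$, extended
continuously to $c=0$. We must show that $f\le0$.

The maximizing $a$ lies in $[0,1]$, because $0\le B\le0.41$. In the first two
rows this follows from $p_-\le u\le\frac23\sqrt{p_-}$ and $p_-\le1/4$, together
with $A\in[2.13,2.33]$ and $A\in[0.5,0.8]$, respectively. In the third row it
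follows from $0\le-Au/2\le b^2/(8v)<0.11$.

\emph{Step 3: curvature.}
We claim that $f_a''\ge-10$ for $a\in[0,1]$. Write
\[
f_a=\log P_q(t)+\big[(1+u)\log(1+u)-u\log c\big]+\beta ac\sqrt{1+c^2}
+C_0+C_1u+C_2u^2+C_3u^3 .
\]
The third term is convex in $c$. The second derivative of the bracket is
$4p_--1-\log p_-\ge\log4$. We have $C_3\ge0$, and
\begin{align*}
C_1&=\log2-T-\frac{t^2}{2}+k_0+\frac{b^2+2b(v-a)-a^2}{4},\\
C_2&=3(k_1-k_0)+\frac{2b(v-a)+(v-a)^2}{4}.
\end{align*}
By \eqref{eq:owen}, $P_q(t)$ is convex and decreasing in $c$, and
$(\log P_q(t))''\ge-e^{-t^2}/(\pi P_{1/2}(t))^2$. The resulting lower bounds
are
\[
\begin{array}{c|ccc}
v&C_1&C_2&(\log P_q(t))''\\ \hline
v_0&-1.05&-0.72&-5.73\\
0.9&-1.31&-0.44&-0.57\\
v_c&-1.59&-0.92&-0.04
\end{array}
\]
Since $(C_1u+C_2u^2)''=2C_1+12uC_2$ and $u\le1/3$, the claim follows. Hence
$f+5c^2$ is convex. On any interval $[c',c'']$, the function $f$ thus exceeds
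its chord by at most $5(c-c')(c''-c)$.

\emph{Step 4: evaluation.}
Formula \eqref{eq:owen} gives the following upper bounds for $f(c)$.
\[
\begin{array}{c|cccccc}
v&c=0&0.1&0.3&0.4&0.5&1/\sqrt3\\ \hline
v_0&0&-0.065&-0.076&-0.059&-0.039&-0.021\\
0.9&-0.140&-0.162&-0.120&-0.082&-0.041&-0.011\\
v_c&-0.117&-0.113&-0.065&-0.039&-0.018&-0.009
\end{array}
\]
The first entry is exact, since there $f(0)=R(v_0)=0$. In that row, on
$[0,0.1]$, we get $f\le-0.65c+5c(0.1-c)\le0$. On the five successive intervals,
the excess over the chord is at most $0.0125$, $0.05$, $0.0125$, $0.0125$ and
$0.0075$. This gives $f<0$ in all the remaining cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair} for $q\ge1/2$]
Let $\ell(x)$ be the piecewise linear function through the three points
$(v^2,T-\log v^2)$ of Lemma~\ref{lem:three}. By Lemma~\ref{lem:scaling},
$S_q(\sqrt x)-\log x\le\ell(x)$ on $[v_0^2,v_c^2]$. We have
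\[
\ell(v_0^2)=E(v_0^2),\qquad \ell(0.81)<0.5408,\qquad \ell(v_c^2)<-0.3446 .
\]
The convex function $E$ lies above its tangents, and
$E'(x)=-\frac12-V(\sqrt x)/x$. We use two tangents:
\[
\begin{array}{c|ccc}
\lambda(\sqrt x)&x&E(x)&E'(x)\\ \hline
\lambda(v_0)&0.32649&1.1193&-1.1938\\
0.95&1.57876&-0.14099&-0.88949
\end{array}
\]
The first exceeds $0.5419$ at $x=0.81$. The second exceeds $0.5426$ at $x=0.81$
and exceeds $-0.3442$ at $x=v_c^2$. Hence $E>\ell$ on $(v_0^2,v_c^2]$.

By compactness, there is an $\eta>0$ such that $\Delta_0\le-\eta$ for all
$v\in K$ and $q\ge1/2$. Since $a_->0$, we have $d<v<2$. Thus
$\Delta_h=\Delta_0+hqd\le0$ whenever $h\le\eta/2$.
\end{proof}

\appendix
\section{Estimates for the truncated normal law}

We prove Lemma~\ref{lem:trunc}. Primes denote derivatives in $a$. Put
$s=a+r\ge2\sqrt\kappa$ and $y=a^2-V$. The successive derivatives of $a$ with
respect to $\lambda$ are the cumulants $V$, $m$ and $k_4$ of $X_a$. Since
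$dr/d\lambda=-\kappa$, we find
\begin{equation}\label{eq:ids}
m=ry,\qquad k_4=2\kappa V-sm,\qquad V'=\frac mV,\qquad
VV''=2\kappa-sV'-V'^2 .
\end{equation}
The moments $\mu_j=\EXP X_a^j$ satisfy $\mu_2=1+\lambda a$ and
$\mu_3=\lambda\mu_2+2a$. The Cauchy--Schwarz inequality $\mu_1\mu_3>\mu_2^2$
then says that $y>0$. Hence $V<a^2$, $m>0$ and $V'>0$.

As $a\to0$, the variable $X_a/a$ converges, with all its moments, to a standard
exponential variable. So $V,m,V'\to0$ and $V''\to2$. As $a\to\infty$, $r$
decays faster than any power of $a$, so $\kappa,m,V',V''\to0$. Consequently, to
prove the upper bounds on $V'$, $m$ and $(\kappa^2)''$, it suffices to check
them at critical points of these functions.

\medskip\noindent\emph{Proof of (a).}
Suppose that $V''=0$ and $V'\ge2/3$. Then \eqref{eq:ids} gives
$3\kappa\ge2/3+s$. As $s\ge2\sqrt\kappa$, this forces $\kappa>0.82$. At
$\lambda=-1$ we have $a\approx0.525$ and $\kappa\approx0.801$, so our point has
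$a<0.53<\sqrt\kappa$. Thus $s=a+\kappa/a\ge0.53+\kappa/0.53$. Now
$3\kappa\ge2/3+s$ gives $\kappa>1$, which is impossible.

\medskip\noindent\emph{Proof of (b).}
Regard $y$ as a function of $V\in(0,1)$. By \eqref{eq:ids},
\[
(1-V)\Big(1+\frac{dy}{dV}\Big)=2V\Big(1+\frac Vy\Big).
\]
Suppose that a smooth function $\underline y$ vanishes at $0$ and satisfies
this relation with ``$\le$'' wherever it is positive. Then $\underline y-y$ is
decreasing wherever it is positive, and so $\underline y\le y$. This gives
\begin{equation}\label{eq:barriers}
y\ge\frac{2V^2}{1+V},\qquad y\ge1.9V^2,\qquad y\ge4V^2-V .
\end{equation}
The three differential inequalities follow, in order, from
$(1-V)(1+4V)\le1+3V$, from $3.8V^2-0.8V+1/19\ge0$, and from $(2V-1)^2\ge0$.

Since $D''=1/V-1$, the identities \eqref{eq:ids} give
\[
V^3D''''=3V'^2+sV'-2\kappa
=\kappa\,\frac{3\kappa y^2+Vy(1+y)}{V^2(V+y)}-2\kappa .
\]
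This expression is increasing in $y>0$. Substituting the three bounds
\eqref{eq:barriers}, we see that $D''''$ is at least each of
\[
\frac{\kappa(6-14V)}{V^2(1+V)(1+3V)},\qquad
\frac{\kappa(7.03V-7.22V^2-0.1)}{V^3(1+1.9V)},\qquad
\frac{\kappa\,[5V-2+(2V-1)^2(3-4V)]}{2V^5},
\]
the last for $V>1/4$. The first exceeds $5$ on $(0,0.3]$, and the second
exceeds $2$ on $[0.3,0.5]$. The third is positive on $[0.5,1)$. It is at least
$1.8$ on $[0.5,0.656]$, because the concave function $(1-V)(5V-2)-3.6V^5$ is
positive at both endpoints.

\medskip\noindent\emph{Proof of (c).}
At a critical point of $m$ we have $k_4=0$, so $m=2\kappa V/s$. If $V\le0.4$,
this is at most $V\sqrt\kappa<1/3$. If $V\ge0.4$, the last bound in
\eqref{eq:barriers} gives $a\ge2V\ge\sqrt\kappa$. Hence $s\ge2V+\kappa/(2V)$,
and
\[
m\le\frac{4\kappa V^2}{4V^2+\kappa}\le\frac13 .
\]
The final inequality is equivalent to $(2V-1)^2(3V+1)\ge0$. Next, for every
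$a$,
\[
\Big(\frac{m^2}{6}\Big)'=\frac{V'k_4}{3}=\frac V3(2\kappa V'-sV'^2)
\le\frac{V\kappa^2}{3s}\le\frac{(1-\kappa)\kappa^{3/2}}{6}
\le\frac{0.4\cdot0.6^{3/2}}{6}<0.031 .
\]

\medskip\noindent\emph{Proof of (d).}
Let $M=(\kappa^2/2)''=V'^2-\kappa V''$. By \eqref{eq:ids},
$VM=V'^2+\kappa sV'-2\kappa^2$. Differentiate this identity at a critical point
of $M$, using $s'=1-\kappa/V$ and $V''=(V'^2-M)/\kappa$. The result is
\[
M\Big(2+\kappa+\frac{\kappa s}{V'}\Big)=2V'^2+5\kappa^2-\frac{\kappa^3}{1-\kappa}.
\]
If $M>0.55$, then $V'<2/3$ and $s\ge2\sqrt\kappa$ imply
\[
\frac{0.21}{\kappa^2}+\frac{0.55}{\kappa}+\frac{1.65}{\sqrt\kappa}
+\frac{\kappa}{1-\kappa}<5 .
\]
The left side is convex on $(0,1)$. At $\kappa=0.58$ it exceeds $5.11$, and its
derivative lies in $(0,0.02)$. So it exceeds $5$ everywhere, a contradiction.
\qed

\end{document}
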